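# The computational cost of tightness in Bayesian estimation of PCFGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dirichlet prior on a probabilistic context-free grammar can give positive mass to non-tight grammars, whose tree probabilities sum to less than one. Cohen and Johnson (2013) proposed three treatments of this problem. We determine the complexity of supervised inference under each of them, for every symmetric Dirichlet prior. The only-tight and renormalization approaches are NP-hard for every hyperparameter $\alpha$. When the nonterminals have lexical rules, the only-tight approach has a sharp threshold: it is polynomial for $\alpha\ge1$ and NP-hard for every $\alpha<1$. We then give a conjugate family of priors on tight PCFGs that admits polynomial-time inference for all grammars and includes arbitrarily small hyperparameters. Finally, we settle Cohen and Johnson's conjecture on the expressive power of the three approaches, and show that the approaches can converge to different parses under a uniform prior.

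## 1 Introduction

Bayesian estimation of a Probabilistic Context-Free Grammar (PCFG) from a treebank is usually considered trivial: one adds the rule counts to the hyperparameters of a Dirichlet prior. The unsupervised Gibbs sampler of Johnson et al. (2007) takes this step in every iteration. The calculation treats the product of rule probabilities as a distribution over trees. However, a PCFG can be *non-tight*, losing some of its mass to derivations that never end (Booth and Thompson, 1973).

Maximum likelihood estimates are always tight (Chi and Geman, 1998), but draws from a posterior need not be. Cohen and Johnson (2013) distinguished three responses. The *only-tight* approach conditions the prior on tightness. The *renormalization* approach divides by the partition function. The *sink-element* approach gives the lost mass to an unobserved outcome, and they showed that this is what existing samplers do.

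They supplied a rejection sampler for the first approach and a Metropolis-Hastings sampler for the second, without polynomial bounds on running time. They conjectured that priors can be translated between the three approaches. They also suggested that the choice matters only for small corpora or strongly biased priors.

This leaves open whether Bayesian inference can be done efficiently with models that really are distributions over trees, and whether doing so changes anything. We prove the following.

1. With Dirichlet priors, enforcing tightness makes supervised inference NP-hard. For grammars with lexical rules, the only-tight approach becomes tractable exactly at $\alpha=1$, while renormalization never does (Theorem 1).
2. A different conjugate prior on tight PCFGs gives polynomial-time inference for every grammar (Theorem 2).
3. The conjectured translations exist for each fixed corpus size. In general, no translation out of the sink-element approach works for all sizes (Theorem 3).
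4. Under a uniform prior, two approaches can become certain of different parses as the corpus grows (Proposition 4).

Earlier hardness results for PCFG estimation, such as those of Cohen and Smith (2012), concern hidden trees. Here the training trees are observed. The closest analogue of our threshold is in the work of Sontag and Roy (2011) on Latent Dirichlet Allocation, where $\alpha\ge1$ gives log-concavity and sparse priors give hard problems. Hsieh et al. (2018) exploit the log-concavity of unconstrained Dirichlet distributions in logarithmic coordinates. Our reductions follow the general strategy of making optimal solutions dominate a distribution (Jerrum et al., 1986).

Our tractable prior is a conjugate prior in the sense of Diaconis and Ylvisaker (1979) for the Gibbs grammars of Chi (1999). We contribute its explicit density on rule probabilities and the algorithm. Bottou and Viegas (2026) take a different route to halting. They delay the count updates of a Pólya urn, rather than placing a prior on tight PCFGs.

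## 2 PCFGs, tightness and renormalization

Let $G=(T,N,S,R)$ be a context-free grammar with no useless symbols, and let $|G|$ be the total length of its rules. We write $R_A$ for the rules that expand $A$, and $\nu(r,B)$ for the number of occurrences of $B$ on the right-hand side of $r$. A rule is *lexical* if its right-hand side contains no nonterminal.

Given rule weights $\theta$, a tree $t$ with rule counts $f_r(t)$ has weight $\mu_\theta(t)=\prod_r\theta_r^{f_r(t)}$. Let $Z_A(\theta)$ be the total weight of the finite trees rooted at $A$, and let $Z=Z_S$. The $Z_A$ are the least nonnegative solution of
$$Z_A=\sum_{r\in R_A}\theta_r\prod_B Z_B^{\nu(r,B)}.$$
The weights form a PCFG if they sum to one on each $R_A$. A PCFG is *tight* if $Z=1$. Its mean matrix is $M_{AB}=\sum_{r\in R_A}\theta_r\nu(r,B)$, and $\rho$ denotes spectral radius.

We use three known facts.

**Fact 1** (Sevastyanov's theorem; Harris, 1963, Chapter II). A PCFG with positive rule probabilities is tight iff $\rho(M)\le1$. In that case every $Z_A=1$.

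**Fact 2** (Chi, 1999). If all $Z_A$ are positive and finite, then
$$\theta^*_r=\theta_r\,Z_A^{-1}\prod_BZ_B^{\nu(r,B)}\qquad(r\in R_A)$$
defines a tight PCFG with $\mu_{\theta^*}=\mu_\theta/Z$.

**Fact 3** (Kingman, 1961). If each entry of a nonnegative matrix is a log-convex function of $x$ or is identically zero, then the same holds for its spectral radius.

The polynomial $\det(I-M)$ equals 1 when each nonterminal always chooses the top rule of one of its lowest trees. Its zero set is therefore null. So under a prior with a density we may identify tightness with $\rho(M)<1$.

## 3 Inference problems and their complexity

Let $\pi$ be a prior and $\mathbf t$ a treebank of $n\ge0$ trees, and let $\mu_\theta(\mathbf t)$ be the product of their weights. The *evidence* $\mathrm P(\mathbf t)$ under the sink-element, only-tight and renormalization approaches is, respectively,
$$\int\mu_\theta(\mathbf t)\,\pi(d\theta),\qquad\int\mu_\theta(\mathbf t)\,\pi(d\theta\mid\text{tight}),\qquad\int\frac{\mu_\theta(\mathbf t)}{Z(\theta)^n}\,\pi(d\theta).$$
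The posterior over $\theta$ is the normalized integrand. The posterior over the parses of a corpus of strings is proportional to their evidence. A Dirichlet prior has density proportional to $\prod_r\theta_r^{\alpha_r-1}$, and is *symmetric* if all $\alpha_r$ equal one number $\alpha$.

We consider three problems, each with $G$ and $\mathbf t$ as input.

**Sampling:** output a vector that can be coupled with a posterior draw so that, with probability at least $1-\varepsilon$, every $\log\theta_r$ is correct to within $\varepsilon$.

**Evidence:** estimate $\mathrm P(\mathbf t)$ within a factor $1+\varepsilon$, with probability at least $1-\varepsilon$.

**Disambiguation:** we are also given a new string with exactly two parses, and those parses. One has posterior probability at least $0.99$. Find it.

Inference is *easy* if Sampling and Evidence have randomized algorithms polynomial in the input size and $1/\varepsilon$. Two calls to Evidence then solve Disambiguation. Inference is *hard* if none of the three problems has a randomized polynomial-time algorithm, even for $\varepsilon=0.01$, unless NP = RP.

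**Definition 1** *A grammar is* grounded *if every nonterminal with two or more rules has a lexical rule.*

**Theorem 1** *Fix a rational $\alpha>0$. Under the symmetric Dirichlet prior, the complexity of inference is as follows.*

| Approach | Grounded grammars | All grammars |
|---|---|---|
| sink-element | easy | easy |
| only-tight | easy if $\alpha\ge1$, hard if $\alpha<1$ | hard |
| renormalization | hard | hard |

*All hardness claims hold in Chomsky normal form. Those for the only-tight approach hold with an empty treebank.*

The first row is Dirichlet conjugacy. The other rows are Propositions 1–3.

Our algorithms use the following result (Dyer et al., 1991; Lovász and Simonovits, 1993). Suppose a convex body has known inner and outer balls and a weak membership oracle, that is, one that may err only within a prescribed distance of the boundary. Then we can sample it uniformly to total variation $\varepsilon$, and estimate its volume within a factor $1+\varepsilon$ with probability $1-\varepsilon$. The time is polynomial in the dimension, the ratio of the radii and $1/\varepsilon$. The next lemma is a standard consequence.

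**Lemma 1** *Let $V:\mathbb R^d\to[0,\infty]$ be convex, with $V(x)\ge c\|x\|$ everywhere and $V\le L$ on a given unit ball. For an integer $Q$, let $K_Q$ be the closure of*
$$\{(x,y)\in\mathbb R^d\times\mathbb R^Q:\ 0\le y_j\le1-V(x)/Q\text{ for all }j\}.$$
*Suppose weak membership in $K_Q$ takes polynomial time. Then we can sample the density proportional to $e^{-V}$ and estimate $\int e^{-V}$ in time polynomial in $d$, $L$, $1/c$ and $1/\varepsilon$.*

**Proof:** The section of $K_Q$ over $x$ has volume $(1-V/Q)_+^Q$. This is at most $e^{-V}$, and is at least $e^{-V-h^2/Q}$ wherever $V\le h\le Q/2$. Also,
$$\int_{V>h}e^{-V}\le e^{-h/2}(4d/c)^d,\qquad\int e^{-V}\ge e^{-L}d^{-d}.$$
For a polynomial $h\ge 2L+2$ and $Q=\lceil h^2/\varepsilon\rceil$, the section volumes thus approximate $e^{-V}$ with relative $L^1$ error $O(\varepsilon)$. The body contains the product of the given ball with $[0,1/2]^Q$, and satisfies $\|x\|\le Q/c$. So the cited result applies. ■

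## 4 The special case of grammars with exit rules

Draw an edge from each nonterminal to the nonterminals on the right-hand sides of its rules. A rule of $A$ is an *exit rule* if its right-hand side avoids the strongly connected component of $A$. Every lexical rule is an exit rule.

**Proposition 1** *Let $\gamma$ be a positive rational vector indexed by rules. Suppose that for each nonterminal $A$ with two or more rules, the sum $e_A$ of $\gamma_r$ over its exit rules is at least 1. Then $\prod_r\theta_r^{\gamma_r-1}$ can be sampled and integrated over the tight PCFGs in time polynomial in the input size, $\sum_r\gamma_r$, $1/\min_r\gamma_r$ and $1/\varepsilon$.*

**Proof:** The value $\rho(M)$ is the largest spectral radius of the diagonal blocks of $M$ given by the components. Exit rules do not contribute to these blocks. Hence the relative proportions of the exit rules of $A$ form an independent Dirichlet vector, which we sample or integrate separately.

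For each non-exit rule of a nonterminal with two or more rules, put $x_r=\log\theta_r$. Let $p_A(x)$ be the sum of $e^{x_r}$ over these rules of $A$. The remaining integrand is $e^{-V(x)}dx$, where
$$V(x)=-\sum_r\gamma_rx_r-\sum_A(e_A-1)\log\bigl(1-p_A(x)\bigr)$$
on the set where all $p_A<1$ and $\rho(M)<1$, and $V=\infty$ elsewhere.

This set is convex by Fact 3. Since $e_A\ge1$, the function $V$ is convex and $V(x)\ge(\min_r\gamma_r)\|x\|$.

Every cycle passes through a nonterminal with two or more rules, since otherwise its symbols would be useless. Suppose all $x_r\le-\Lambda$, where $\Lambda=3|G|\log|G|$. A path of length $|N|$ within a component contains a cycle. So the $|N|$th power of each block has row sums at most $|G|^{2|N|}e^{-\Lambda}<1$. Also $p_A\le1/2$. This gives a unit ball on which $V$ is polynomially bounded.

For weak membership, perturb $x$ so that each $e^{x_r}$ is rational. We can then test $p_A<1$ exactly and evaluate $V$ to any precision. We can also test $\rho(M)<1$ exactly, by checking that the leading principal minors of each block of $I-M$ are positive. Lemma 1 now applies. ■

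Taking $\gamma=\alpha+f(\mathbf t)$ gives the posterior, and the evidence is the ratio of the integrals at $\alpha+f(\mathbf t)$ and $\alpha$. This proves the easy only-tight entry of Theorem 1.

Rejection sampling does not achieve this bound. With $k$ separate nonterminals $X_i\to X_iX_i\mid a$, a uniform prior and no data, it needs $2^k$ proposals on average.

## 5 Hardness in the supervised setting

Write $\iota(H)$ for the size of a largest independent set of a graph $H$. Both reductions start from a disjoint union $H=H_1\sqcup H_2$ on $k$ vertices, where $|H_1|=|H_2|$ and $\iota(H_1)\ne\iota(H_2)$.

It is NP-hard to compute $\iota(H)$, and also to decide which part has the larger value. To test whether $\iota(H_0)\ge j$, take $H_1$ to be two copies of $H_0$. Take $H_2$ to be a clique together with $2j-2$ isolated vertices, so that $\iota(H_2)=2j-1$.

Throughout this section $k$ is large, and implicit constants depend only on $\alpha$. The notation $A\to\langle m\rangle\beta$ abbreviates the $m$ rules $A\to c_1\beta,\dots,A\to c_m\beta$, where the terminals $c_j$ are distinct from each other and from $a$. The total probability of such a group has Dirichlet hyperparameter $m\alpha$. The proportions within the group are independent of everything else and play no role.

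Every right-hand side below is a single terminal or has length at least two. We can therefore convert to Chomsky normal form by adding nonterminals that have one rule each. This preserves groundedness and all probabilities.

### 5.1 The only-tight approach

Let $m=k^3$ and $b=\alpha m$. We use a subgrammar, called a *switch*, with an entry symbol $I$ and an output symbol $X$. Its *gain* $g$ is the expected number of $X$s derived from $I$ when $X$ is left unexpanded. It also has a *probe*, a string of nonterminals with exactly one derivation whose yield is in $a^*$. Let $\varphi$ be the probability of that derivation.

The first switch is grounded, and is used when $\alpha<1$:
$$I\to L_1\cdots L_m,\qquad L_i\to a\mid\langle1\rangle X.$$
Its probe is $I$. The second switch works for every $\alpha$:
$$I\to aC\mid\langle m\rangle X,\qquad C\to a\mid\langle m\rangle I.$$
Its probe is $I^J$, where $J=\lceil2b(b+1)\rceil+1$. In both cases $0<g<m$.

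The next lemma says that large gains are far more likely than the power law near zero would predict, and that observing the probe removes this excess.

**Lemma 2** *For either switch there are constants $D,\tilde D>0$, and a number $\tau\le1/2$ with $1/\tau$ an integer of size $m^{O(1)}$, such that under the Dirichlet prior*
$$\Pr(g\in ds)=Ds^{b-1}\psi(s)\,ds,\qquad\mathbb E[\varphi;\,g\in ds]=\tilde Ds^{b-1}\tilde\psi(s)\,ds,$$
*where:*

1. *$\psi$ and $\tilde\psi$ lie in $[1/2,2]$ on $(0,\tau]$;*
2. *$\tilde\psi\le2$ everywhere;*
3. *$W:=\int_\tau^m\psi(s)\,ds/s\ge e^{\Omega(\sqrt m)}$.*

**Proof:** In the first switch, $g=\sum_ip_i$ and $\varphi=\prod_i(1-p_i)$, with independent $p_i\sim\mathrm{Beta}(\alpha,\alpha)$. Substituting $p_i=s\omega_i$ gives
$$\psi(s)=\mathbb E\Bigl[\prod_i(1-s\omega_i)^{\alpha-1};\ \max_is\omega_i<1\Bigr],\qquad\omega\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha).$$
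The function $\tilde\psi$ is the same with exponent $\alpha$, so (2) holds. For $s\le\tau=1/2$ we have $\prod_i(1-s\omega_i)\in[1/2,1]$, which gives (1).

Next, $\mathbb E\sum_i\omega_i^2=(\alpha+1)/(b+1)\le2/b$. By Markov's inequality, $\max_is\omega_i<1$ has probability at least $1/2$ when $s\le\sqrt b/2$. On that event the product in $\psi$ is at least $e^{(1-\alpha)s}$. So $\psi(s)\ge e^{(1-\alpha)s}/2$ on this range, which gives (3).

In the second switch, let $p\sim\mathrm{Beta}(b,\alpha)$ be the probability of $I\to\langle m\rangle X$, and let $y\sim\mathrm{Beta}(\alpha,b)$ be that of $C\to a$. Then
$$g=\frac p{p+(1-p)y}<1,\qquad\varphi=\bigl((1-p)y\bigr)^J.$$
Put $u=1-s+ys$. The equation $g=s$ means $p=ys/u$, and $dp/ds=y/u^2$. Thus $\psi=\psi_0$ and $\tilde\psi=\psi_J$ on $(0,1)$, where
$$\psi_j(s)=\frac{\mathbb E\bigl[y^{b+j}\,((1-s)/u)^{\alpha+j-1}\,u^{-b-1}\bigr]}{\mathbb E[y^{b+j}]}.$$
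Both $u$ and $(1-s)/u$ lie in $[1-s,1]$. This gives (1) with $1/\tau=\lceil2(\alpha+J+b+2)\rceil$.

Since $u\ge y$, we have $\psi_J\le1/\mathbb E'[y^{b+1}]$, where $y\sim\mathrm{Beta}(\alpha+J-1,b)$ under $\mathbb E'$. Bernoulli's inequality gives
$$\mathbb E'[y^{b+1}]\ge1-\frac{b(b+1)}{\alpha+J-1+b}\ge\frac12,$$
which proves (2).

Finally, with $\mathrm B$ the beta function, $D=\mathrm B(\alpha+b,b)/\mathrm B(b,\alpha)^2\le4^{-b}m^{O(1)}$. By (1), $\Pr(g\le\tau)\le2D\le1/2$. Hence $1/2\le\Pr(g>\tau)\le DW$, which proves (3). ■

**Proposition 2** *With an empty treebank, only-tight inference is hard for every $\alpha>0$. It is hard on grounded grammars for every $\alpha<1$.*

**Proof:** Put $\kappa=4/\tau$ and $\lambda=\lceil12b^2k^2\kappa^2m\rceil$. Give each vertex $v$ its own switch, with entry $I_v$ and output $X_v$. Add the rules
$$X_v\to Y_v^{\lambda}\prod_{u\sim v}I_u^{\kappa},\qquad Y_v\to a\mid\langle m\rangle I_v,\qquad S\to a\mid\beta_1\mid\beta_2.$$
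Here products and powers denote concatenation, and $\beta_i$ concatenates the probes of the vertices of $H_i$. The grammar has polynomial size. The strings $\beta_1$ and $\beta_2$ derive the same string $w\in a^*$, which has exactly two parses, $t_1$ and $t_2$.

Let $q_v\sim\mathrm{Beta}(b,\alpha)$ be the probability of $Y_v\to\langle m\rangle I_v$. The ratio $\Pr(q_v\le x)/x^b$ is monotone on $(0,1]$, with end values $1/(b\,\mathrm B(b,\alpha))$ and 1. So
$$\Pr(q_v\le x)=m^{\pm O(1)}x^b\qquad(0<x\le1).\tag1$$

*The tightness condition.* Deleting the symbols $X_v$ from $M$ leaves a matrix of spectral radius less than one. Eliminating that block by a Schur complement shows that $\rho(M)<1$ iff the mean matrix between successive $X$ symbols has spectral radius less than one. That matrix has diagonal entries $\lambda q_vg_v$, and entry $\kappa g_u$ at $(v,u)$ when $u\sim v$. It is similar to the symmetric matrix $B$ with
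$$B_{vv}=\lambda q_vg_v,\qquad B_{uv}=\kappa\sqrt{g_ug_v}\quad(u\sim v).$$
Tightness therefore implies that all $q_v<1/(\lambda g_v)$, and that $\{v:g_v>\tau/4\}$ is independent.

For a set $F$ of vertices, define
$$\mathcal N(F)=\frac{\mathbb E\bigl[\prod_{v\in F}\varphi_v;\ \text{tight}\bigr]}{\lambda^{-bk}\,D^{k-|F|}\,\tilde D^{|F|}}.$$
We claim that
$$\mathcal N(F)=W^{\iota(H-F)}\,m^{\pm O(k)}.\tag2$$

*Upper bound.* Split the expectation according to the set $U=\{v\notin F:g_v>\tau\}$, which must be independent. Keep only the constraints $q_v<1/(\lambda g_v)$, so that the expectation factors over vertices. By (1), a vertex outside $F$ contributes at most
$$m^{O(1)}\int\min\{(\lambda s)^b,1\}\,\psi(s)\,\frac{ds}s,$$
integrated over its permitted gains. For a vertex of $F$, replace $\psi$ by $\tilde\psi$.

For $v\in U$ the integral is at most $W$. For every other vertex, Lemma 2 bounds it by $2/b+2\log(\lambda m)$. So $U$ contributes at most $W^{|U|}m^{O(k)}$, and there are at most $2^k$ choices of $U$.

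*Lower bound.* Let $U$ be a largest independent set of $H-F$. Require $g_v>\tau$ on $U$, and $g_v\in[1/\lambda,e/\lambda]\subset(0,\tau]$ elsewhere. Also require
$$q_v\le\frac{1-1/(2b)}{\lambda g_v}\qquad\text{for all }v.$$
Every edge has an endpoint outside $U$. So every row sum of $B$ is at most $1-1/(2b)+k\kappa\sqrt{em/\lambda}<1$, and the grammar is tight. By (1), Lemma 2 and $(1-1/(2b))^b\ge1/2$, this event contributes at least $W^{|U|}m^{-O(k)}$. This proves (2).

*Consequences.* We have $\log W=\Omega(k^{3/2})$, whereas the logarithm of the error factor in (2) is $O(k\log k)$. The rules of $S$ are independent of tightness. So the posterior odds of $t_1$ against $t_2$ are
$$\frac{\mathcal N(H_1)}{\mathcal N(H_2)}=W^{\iota(H_2)-\iota(H_1)}m^{\pm O(k)}.$$
One parse therefore has probability $1-o(1)$, and finding it tells us which independence number is larger.

For Sampling, take $F=\emptyset$. The two bounds show that, with probability $1-o(1)$, exactly $\iota(H)$ gains exceed $\tau$. At most $\iota(H)$ gains exceed $\tau/4$. An approximate sample determines each gain within a factor of 2. Counting its gains above $\tau/2$ thus gives $\iota(H)$. ■

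Under the sink-element approach, these same two parses each have probability exactly $1/2$.

### 5.2 The renormalization approach

After renormalization, the grammar $X\to XX\mid a$ cannot distinguish branching probability $p$ from $1-p$. A treebank therefore leaves one bit undetermined for each such nonterminal. We make the prior couple these bits.

**Proposition 3** *Inference under renormalization is hard on grounded grammars for every $\alpha>0$.*

**Proof:** Put $J=k^3$, $d=k^5$ and $\ell=\lceil2/\alpha\rceil$. For vertices $v$ and edges $e=uv$, take the rules
$$X_v\to a\mid\langle d\rangle X_vX_v,\qquad E_e\to\langle4d\rangle\mid\langle4d\rangle X_uX_v,$$
$$S\to\prod_vX_v\prod_eE_e\ \Bigm|\ \prod_{v\in H_1}X_v^J\ \Bigm|\ \prod_{v\in H_2}X_v^J\ \Bigm|\ \langle\ell\rangle.$$
Let $\theta_0,\theta_1,\theta_2,\theta_{\rm lex}$ be the probabilities of the four alternatives for $S$. The string $a^{Jk/2}$ has exactly two parses, $t_1$ and $t_2$, which use the second and third alternatives.

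The treebank has $n$ trees, all using the first alternative, where $n$ is a multiple of 9 chosen below. Each $E_e$ is expanded non-lexically $n/3$ times. Then $X_v$ is introduced by other nonterminals $3h_v$ times, where $h_v=n(3+\deg v)/9$. We expand it non-lexically $h_v$ times, and hence lexically $4h_v$ times.

*A change of variables.* For a vertex or edge $j$, let $p_j$ be the total non-lexical probability of its nonterminal. Let $z_j$ be its partition function, and put $\xi_j=\log(p_j/(1-p_j))$. Stars denote values after renormalization. We have $\log z_v=-\max(\xi_v,0)$, so Fact 2 gives
$$\xi_v^*=-|\xi_v|,\qquad\xi_e^*=\xi_e+\log z_u+\log z_v,\qquad z_e=\frac{1-p_e}{1-p_e^*}.$$
Fix $U=\{v:p_v>1/2\}$. The map $\xi\mapsto\xi^*$ is then linear with determinant $\pm1$, and its range is $\{\xi^*:\text{all }\xi^*_v\le0\}$, up to a null set.

In the coordinates $\xi^*$, the likelihood of the expansions below the roots is proportional to a probability density $K$ that does not depend on $U$. Under $K$ the coordinates are independent. Each is the log-odds of a $\mathrm{Beta}(A_j,B_j)$ variable, where $(A_j,B_j)$ is $(h_v,4h_v)$ for a vertex and $(n/3,2n/3)$ for an edge. The mode $\xi^\circ$ has coordinates $-\log4$ and $-\log2$ respectively.

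*The root.* Put $\zeta=\prod_vz_v\prod_ez_e$. Let $i=0$ refer to the treebank alone, and let $i=1,2$ refer to the treebank together with $t_i$. Integrating out the rules of $S$ gives the factors
$$\mathcal R_0=\mathbb E\bigl[(\theta_0\zeta/Z)^n\bigr],\qquad\mathcal R_i=\mathbb E\bigl[(\theta_0\zeta/Z)^n\theta_i/Z\bigr].$$
These are $O(1)$, because $Z\ge\theta_0\zeta$, $Z\ge\theta_{\rm lex}$ and $\ell\alpha\ge2$.

They are also at least a constant times $(\zeta/n)^{O(1)}$. To see this, restrict to $1-\theta_0\le\zeta/(4n)$. There the bound $Z\le\theta_0\zeta+1-\theta_0$ gives $(\theta_0\zeta/Z)^n\ge1/2$, and $1/Z\ge1$ always holds.

*The mass of $U$.* Up to a common constant, $U$ contributes $\int K\,e^{\Phi}\,\mathcal R_i\,d\xi^*$ to the evidence. Here
$$e^\Phi=\prod_vp_v^{\alpha d}(1-p_v)^\alpha\ \prod_e\bigl(p_e(1-p_e)\bigr)^{4\alpha d}\ \prod_{v\in H_i}(1-p_v)^J,$$
and the last product is omitted when $i=0$.

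Both $\Phi$ and $\log\zeta$ are $(\Lambda/2)$-Lipschitz in $\xi^*$ for the $\ell_1$ norm, for some integer $\Lambda\ge k^3$ that is polynomial in $k$ and independent of $n$ and $U$. Choose $n=9\Lambda^3$, and put $\delta_j=\xi_j^*-\xi_j^\circ$. For $s=\pm\Lambda$, Stirling's formula gives
$$\mathbb E_K\,e^{s\delta_j}=\frac{\Gamma(A_j+s)\,\Gamma(B_j-s)}{\Gamma(A_j)\,\Gamma(B_j)}\Bigl(\frac{B_j}{A_j}\Bigr)^s=e^{O(\Lambda^2/n)}=1+o(1).$$
Hence $\mathbb E_K\cosh(\Lambda\delta_j)=1+o(1)$. It follows that $\mathbb E_Ke^{\Lambda|\delta_j|}\le3$ and $\Pr_K(|\delta_j|\le1/\Lambda)\ge1/2$.

There are at most $k^2$ coordinates, and $\log\zeta=-O(k^2)$ at $\xi^\circ$. The first estimate bounds the integral above and the second bounds it below, so it equals $e^{\Phi(\xi^\circ)\pm O(k^2)}$.

At $\xi^\circ$ we have $p_v=4/5$ on $U$ and $p_v=1/5$ elsewhere. If an edge has 0, 1 or 2 endpoints in $U$, then $p_e(1-p_e)$ is $2/9$, $2/9$ or $8/81$ respectively. Let $\mathrm{ed}(U)$ be the number of edges inside $U$. The contribution of $U$ is therefore
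$$C_i\,e^{\pm O(k^2)}\,4^{\alpha(d-1)|U|}\,(4/9)^{4\alpha d\,\mathrm{ed}(U)}\,4^{-J|U\cap H_i|},\tag3$$
where $C_i$ does not depend on $U$, $C_1=C_2$, and the last factor is omitted when $i=0$.

*Consequences.* We have $(4/9)^4<4^{-2}$ and $|U|-\mathrm{ed}(U)\le\iota(H)$. So any $U$ that is not a largest independent set loses a factor of at least $4^{\alpha(d-1)}$ in the two factors of (3) that involve $d$. This outweighs the other factors and the $2^k$ choices of $U$.

Every largest independent set has $|U\cap H_i|=\iota(H_i)$. The posterior odds of $t_1$ against $t_2$ are thus
$$4^{J(\iota(H_2)-\iota(H_1))}\,e^{\pm O(k^2)},$$
and Disambiguation is hard.

For Sampling, (3) with $i=0$ shows that $U$ is a largest independent set with probability $1-o(1)$. If some $p_v\in[0.4,0.6]$, then $|\delta_v|\ge1/2$. Restricting to that event multiplies our upper bound on the integral by $e^{-\Lambda/4}$, so the event has probability $o(1)$. An approximate sample therefore reveals $U$. ■

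This completes the proof of Theorem 1.

## 6 Determinant priors

The hardness above can be avoided by changing the prior. For a positive vector $\alpha$ indexed by rules, define the surplus
$$\sigma_A(\alpha)=\sum_{r\in R_A}\alpha_r-\sum_{r\in R}\alpha_r\,\nu(r,A).$$

**Definition 2** *The vector $\alpha$ is* balanced *if every $\sigma_A(\alpha)\ge0$. Its* determinant prior *is*
$$\pi_\alpha(d\theta)\ \propto\ \det\bigl(I-M(\theta)\bigr)\,\prod_r\theta_r^{\alpha_r-1}\ \mathbf 1[\theta\text{ is tight}]\,d\theta.$$

The determinant is bounded, and it is positive when $\rho(M)<1$. So this prior is proper and has positive density at almost every tight PCFG.

For the rule counts of a forest, $\sigma_A$ is the number of roots labeled $A$. Any positive multiple of the counts of a forest that uses every rule is therefore balanced. In particular, every grammar has arbitrarily small balanced vectors. For the complete grammar in Chomsky normal form, with one hyperparameter for binary rules and one for lexical rules, balance means $|T|\alpha_{\rm lex}\ge|N|^2\alpha_{\rm bin}$.

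**Theorem 2** *For every grammar and every balanced $\alpha$, the posterior under $\pi_\alpha$ is $\pi_{\alpha+f(\mathbf t)}$, and $\alpha+f(\mathbf t)$ is balanced. For rational $\alpha$, Sampling and Evidence take randomized time polynomial in the input size, $\sum_r\alpha_r$, $1/\min_r\alpha_r$ and $1/\varepsilon$.*

Since $\pi_\alpha$ charges only tight PCFGs, the three approaches coincide for it.

**Proof:** Conjugacy follows from the form of the density, and balance follows from the linearity of $\sigma$. Fix a balanced $\gamma$. We find coordinates in which $\pi_\gamma$ is log-concave.

*Coordinates.* Define a linear map $\Gamma:\mathbb R^N\to\mathbb R^R$ by
$$(\Gamma v)_r=\sum_B\nu(r,B)v_B-v_A\qquad(r\in R_A).$$
Adding $\Gamma v$ to the log-weights multiplies the weight of every tree rooted at $A$ by $e^{-v_A}$. Hence $\Gamma$ is injective, and each coset of its range contains the logarithm of at most one positive tight PCFG.

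Let $\Pi$ be the orthogonal projection onto $(\operatorname{range}\Gamma)^\perp$. Define the convex set
$$\mathcal P=\Bigl\{x\in\mathbb R^R:\ \sum_{r\in R_A}e^{x_r}\le1\text{ for all }A\Bigr\}.$$
For $x\in\mathcal P$, the weights $e^x$ have $0<Z_A\le1$. By Fact 2,
$$x=\log\theta+\Gamma v\quad\text{with $\theta$ tight and }v_A=-\log Z_A\ge0.\tag4$$
So $\theta\mapsto\eta=\Pi\log\theta$ is a bijection from the positive tight PCFGs onto $\Pi\mathcal P$. Write $\theta(\eta)$ for its inverse.

*The Jacobian.* Let $\mathsf U$ be the derivative of $\log\theta$ with respect to the usual coordinates on the product of simplices. Define maps $\mathsf F$ and $\mathsf A$ by
$$(\mathsf Fv)_r=v_A\quad(r\in R_A),\qquad(\mathsf Au)_A=\sum_{r\in R_A}\theta_ru_r.$$
The columns of $\mathsf U$ span $\ker\mathsf A$. Also $\mathsf A\mathsf F=I$ and $\mathsf A\Gamma=M-I$. So the columns of $\Gamma-\mathsf F(M-I)$ lie in the span of $\mathsf U$, and
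$$\det[\mathsf U,\Gamma]=\det[\mathsf U,\mathsf F]\,\det(M-I).$$
Multiply row $r$ of $[\mathsf U,\mathsf F]$ by $\theta_r$. The block for $A$ then consists of the differences $\mathbf e_r-\mathbf e_{r_0}$ of unit vectors, for one fixed $r_0\in R_A$, together with the column $(\theta_r)_{r\in R_A}$. This block has determinant $\pm1$. Thus $|\det[\mathsf U,\mathsf F]|=\prod_r\theta_r^{-1}$.

The Jacobian of $\theta\mapsto\eta$ is $|\det[\mathsf U,\Gamma]|$ times a constant $c_G$ that depends only on $G$. Therefore
$$d\eta=c_G\det(I-M)\prod_r\theta_r^{-1}\,d\theta.$$
So in the coordinates $\eta$, the prior $\pi_\gamma$ has density proportional to $e^{-V_\gamma}$. Here $V_\gamma(\eta)=-\langle\gamma,\log\theta(\eta)\rangle$ on $\Pi\mathcal P$, and $V_\gamma=\infty$ elsewhere.

*Convexity.* For $x\in\mathcal P$ with $\Pi x=\eta$, equation (4) and balance give
$$-\langle\gamma,x\rangle=V_\gamma(\eta)+\langle\sigma(\gamma),v\rangle\ge V_\gamma(\eta),$$
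with equality at $x=\log\theta(\eta)$. Hence
$$V_\gamma(\eta)=\min\{-\langle\gamma,x\rangle:\ x\in\mathcal P,\ \Pi x=\eta\},\tag5$$
which is convex. Moreover $V_\gamma(\eta)\ge(\min_r\gamma_r)\|\eta\|$. The set $\mathcal P$ contains the unit ball centered at $-(1+\log|R|)\mathbf 1$, and $V_\gamma$ is polynomially bounded on the projection of that ball.

*The oracle.* By (5), the body $K_Q$ of Lemma 1 is the image under $(x,y)\mapsto(\Pi x,y)$ of
$$\{(x,y):\ x\in\mathcal P,\ 0\le y_j\le1+\langle\gamma,x\rangle/Q\}.$$
This body has explicit constraints and known inner and outer balls. For bodies with such balls, weak membership and weak linear optimization are polynomial-time equivalent (Grötschel et al., 1988, Chapter 4). Optimization over a body gives optimization over its projection. So $K_Q$ has a weak membership oracle.

Lemma 1 now samples $\eta$. It also estimates the evidence, which is $\int e^{-V_{\alpha+f(\mathbf t)}}\big/\int e^{-V_\alpha}$.

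*Recovering $\theta$.* By (4), $\log\theta(\eta)=\eta+\Gamma v^*$, where $v^*$ is the coordinatewise least $v$ with $\eta+\Gamma v\in\mathcal P$. We minimize $\sum_Av_A$ over this convex set. A feasible point whose value is within $\varepsilon'$ of the optimum is within $\varepsilon'$ of $v^*$.

With probability $1-O(\varepsilon)$, the sampled point is at inverse-polynomial distance from the boundary of $K_Q$. Then $\eta'=\eta+\delta\,\Pi\mathbf 1$ satisfies $V_\gamma(\eta')\le Q$ for an inverse-polynomial $\delta>0$. The vector $\log\theta(\eta')-\delta\mathbf 1$ projects to $\eta$ and satisfies all constraints with slack $1-e^{-\delta}$.

Both this vector and $\log\theta(\eta)$ have polynomial norm. Since $\Gamma$ is an injective integer matrix, the corresponding vectors $v$ have at most exponential norm. The ellipsoid method is polynomial in the logarithms of these bounds and of $1/\varepsilon'$. So it recovers $\log\theta(\eta)$ to the required precision in polynomial time. ■

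## 7 Comparing the expressive power of the approaches

Cohen and Johnson (2013, §8) conjectured that a prior for one approach can be replaced by a prior for another without changing the posterior over the parses of a string. The case $n=1$ of part (b) below proves that statement. Part (c) shows that it does not extend to learning from a growing corpus, even for their example grammar. In this section priors may charge the boundary of the simplex, provided $Z>0$ almost surely.

**Theorem 3**

*(a) Every prior for the renormalization approach has an only-tight counterpart with the same evidence on all treebanks. A prior on tight PCFGs gives the same evidence under all three approaches.*

*(b) For each $n$, every prior for the sink-element approach has an only-tight counterpart with the same posterior over parses on all corpora of $n$ strings.*

*(c) For $S\to SSS\mid SS\mid a$, take the sink-element approach with any Dirichlet prior. No prior for either other approach gives the same posterior over parses on all corpora.*

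**Proof:** For (a), push the prior forward by $\theta\mapsto\theta^*$. Nonterminals with $Z_A=0$ become unreachable, and their rules may be given any fixed probabilities. The second claim is immediate.

For (b), reweight the prior by $Z^n$. Under renormalization, the new prior gives each treebank of $n$ trees its original sink-element evidence, times a constant. Now apply (a).

For (c), by (a) it is enough to rule out a prior $\pi'$ on tight PCFGs. Let $\pi$ be the Dirichlet prior, and number the rules in the order shown. A treebank of $n$ trees with rule counts $(i,j,L)$ satisfies $L=k+n$, where $k=2i+j$. The corpus $(a^{k+1},a,\dots,a)$ has parses realizing every $(i,j)$ with $2i+j=k$. Equality of posteriors therefore forces the ratio
$$h_L(k)=\frac{\int\theta_1^i\theta_2^j\theta_3^L\,d\pi'}{\int\theta_1^i\theta_2^j\theta_3^L\,d\pi}\qquad(0\le k\le L-1)$$
to be positive and to depend only on $k$ and $L$.

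Multiply the integrand in the numerator by $\theta_1+\theta_2+\theta_3=1$, and use the formula for Dirichlet moments. For $k\le L-3$ this gives
$$\begin{aligned}0={}&(i+\alpha_1)\bigl[h_L(k+2)-h_L(k)\bigr]+(j+\alpha_2)\bigl[h_L(k+1)-h_L(k)\bigr]\\&+(L+\alpha_3)\bigl[h_{L+1}(k)-h_L(k)\bigr].\end{aligned}\tag6$$
For $k\ge2$, subtract the case $(i,j)=(0,k)$ from the case $(1,k-2)$. The result is $h_L(k+2)-2h_L(k+1)+h_L(k)=0$. So $h_L$ is affine on $2\le k\le L-1$, and we may write
$$h_L(k)=A_L+B_L(k+2\alpha_1+\alpha_2).$$
For $L\ge6$, substituting into (6) at $k=2$ and $k=3$ gives $A_{L+1}=A_L$ and $(L+\alpha_3)B_{L+1}=(L+\alpha_3-1)B_L$. Hence there are constants $A$ and $B$ such that
$$h_L(k)=A+B\,\frac{k+2\alpha_1+\alpha_2}{L+\alpha_3-1}\qquad(L\ge6,\ 2\le k\le L-1).$$
The right-hand side is the mean of $\phi(\theta)=A+B(2\theta_1+\theta_2)/\theta_3$ under the Dirichlet distribution with parameters $\alpha+(i,j,L)$.

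It follows that the finite signed measure $\theta_2^2\theta_3^6\,(\pi'-\phi\,\pi)$ annihilates every polynomial in $\theta_1\theta_3^2$, $\theta_2\theta_3$ and $\theta_3$. These three functions determine $\theta$ when $\theta_3>0$, and the measure is carried by that set. By the Weierstrass theorem the measure is zero. So $\pi'=\phi\,\pi$ in the interior of the simplex.

But $\pi'$ vanishes on the open non-tight region $3\theta_1+2\theta_2>1$. This forces $A=B=0$, contradicting $h_L(k)>0$. ■

## 8 Effects of the three approaches on large corpora

The disagreement between the approaches need not shrink as data accumulate. In the notation of §5, consider
$$S\to X\mid Y,\qquad X\to a\mid\langle4\rangle XX,\qquad Y\to a\mid\langle3\rangle.$$
Let the corpus be $n$ copies of the string $a$. This is an i.i.d. sample from a tight PCFG on the boundary of the parameter space.

**Proposition 4** *Under the uniform prior, the posterior probability that the first string is parsed through $X$ tends to 0 for the sink-element and only-tight approaches. It tends to 1 for the renormalization approach.*

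**Proof:** Let $s$, $x$ and $y$ be the probabilities of $S\to X$, $X\to a$ and $Y\to a$. They are independent, with laws $\mathrm{Beta}(1,1)$, $\mathrm{Beta}(1,4)$ and $\mathrm{Beta}(1,3)$.

Under the sink-element approach, the posterior probability that $j$ strings use $X$ is proportional to
$$\mathbb E[x^j]\,\mathbb E[y^{n-j}]\asymp(j+1)^{-4}(n-j+1)^{-3}.$$
Thus $j$ has bounded posterior mean. The only-tight approach multiplies these weights by $\Pr(x\ge1/2\mid j)\in[1/16,1]$, so the same holds there. Exchangeability gives the first claim.

Under renormalization, put $z=\min\{1,x/(1-x)\}$. Then $x^*=\max\{x,1-x\}$ and $s^*=sz/(sz+1-s)$. The string $a$ has probability
$$P=1-s^*(1-x^*)-(1-s^*)(1-y).$$
When $x\in[1/n,2/n]$ and $1-s\le n^{-2}$, we have $P=1-O(1/n)$. So $\mathbb E[P^n]=\Omega(n^{-3})$.

For fixed $\delta>0$, integrating over $y$ and using dominated convergence gives
$$\mathbb E[P^n;\ s^*\le1-\delta]\le\frac6{(n\delta)^3}\,\mathbb E\bigl[e^{-ns^*(1-x^*)}\bigr]=o(n^{-3}).$$
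The posterior therefore concentrates where $s^*>1-\delta$ and $P\ge1/2$. There the parse through $Y$ has conditional probability $(1-s^*)y/P\le2\delta$. Since $\delta$ is arbitrary, the second claim follows. ■

## 9 Conclusion

The familiar ease of supervised Bayesian PCFG estimation depends on ignoring tightness. With Dirichlet priors, both ways of enforcing it are NP-hard, and on grounded grammars the only-tight approach changes complexity exactly at $\alpha=1$. Determinant priors show that tightness, conjugacy and polynomial-time inference can nevertheless be had together for every grammar. The choice of approach is also a substantive one: the sink-element approach cannot in general be reproduced by a single prior on tight PCFGs, and its limiting parses can differ from those under renormalization.

Our hardness results are worst-case, so they are consistent with the agreement that Cohen and Johnson observed experimentally. Our algorithms use general convex-body methods, and we make no claim about their practical speed. They implement the parameter step of the unsupervised Gibbs sampler, but do not bound the mixing time of that sampler as a whole.
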